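# Exact Contingent Bayesian Networks for Positive, Strongly Mixing Markov Random Fields on $\mathbb Z^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models with infinitely many variables, such as a Markov chain with no first time step or an Ising model on an infinite grid, come with no order in which their variables can be generated. Perfect sampling supplies such an order with probability one. The structural conditions of Milch et al. for *contingent Bayesian networks* (CBNs) ask for more: each variable must have finitely many active ancestors in *every* outcome. We show that this demand can be met. Every stationary, finite-valued, finite-range Markov random field on $\mathbb Z^d$ with positive conditional probabilities and strong spatial mixing is exactly the marginal of a stationary two-layer CBN that satisfies the structural conditions. Such a field is therefore an everywhere continuous factor of a countably valued i.i.d. field. The result covers all finite-state Markov chains with positive transition probabilities, and the ferromagnetic Ising model at every temperature above the critical one. Neither positivity nor mixing can simply be omitted.

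## 1 Introduction

A generative modeling language comes with a promise: a model that passes a structural test defines a unique distribution, and a generic algorithm can answer queries about it. Milch et al. [16] gave such a test for models with infinitely many variables. Each edge is labeled with the event under which it is active, and no outcome may activate a cycle, an infinite receding chain, or infinitely many parents of one variable.

It is not clear how much expressive power this test gives up. Without any symmetry requirement it gives up nothing, since we can enumerate the variables and apply the chain rule. But a first-order model applies one template to all objects. Under that requirement, the test seems to exclude undirected models [20], as well as the receding Markov chains of Pfeffer and Koller [18], which [16] mentions as lying outside its conditions.

**Example 1.** *Suppose the weather $X_t\in\{-1,1\}$ has been evolving forever. Each day, with probability $1/6$ it copies the previous day's weather, and otherwise it is set by a fair coin.*

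Here we can label the edge $X_{t-1}\to X_t$ with the event that day $t$ copies. Ancestor sets are then finite with probability one. However, the outcome in which every day copies contains a receding chain. We cannot delete this outcome by shrinking domains, because every finite part of it has positive probability. Coupling from the past [19] has the same feature, and one might expect it to be unavoidable. It is not.

**Example 2.** *Each day $t$ independently draws a fair coin $S_t$ and a number $N_t$, where $P(N_t=0)=1/2$ and $P(N_t=n)=3^{-n}$ for $n\ge1$. Call $[t-n,t]$ a* link *if $N_t=n\ge1$ and $N_{t-n}=\dots=N_{t-1}=0$. In that case set $X_t=S_{t-n}$. If no link ends at $t$, set $X_t=S_t$.*

In Ex. 2, every variable has finitely many active ancestors in every outcome. Links never overlap, and $[t-n,t]$ is a link with probability $6^{-n}$, independently for disjoint intervals. So odd moments vanish, and for $t_1<\dots<t_{2k}$,

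$$E[X_{t_1}\cdots X_{t_{2k}}]=\prod_{i=1}^k 6^{-(t_{2i}-t_{2i-1})}.$$

These are the moments of Ex. 1, so the two models define the same distribution.

This construction relies on one dimension and weak dependence. We show that the conclusion holds for every stationary, finite-valued, finite-range Markov random field on $\mathbb Z^d$ that is positive and has strong spatial mixing.

Our approach is to remove the error of an approximate sampler by Newton's method. One step resamples a random set of sites, of density comparable to the current error, from distributions chosen to cancel that error to first order. The densities are summable. Each site can therefore draw in advance the finite list of steps in which it takes part, and evaluation then terminates whatever lists are drawn.

Sec. 2 states the main theorem, and Sec. 3 sets up our measure of error. We analyze one resampling step in Sec. 4 and iterate it in Sec. 5. In Sec. 6 we connect an i.i.d. field to the target by finitely many exact corrections. Sec. 7 gives consequences and limits, and Sec. 8 discusses earlier work.

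## 2 Stationary contingent networks

In a CBN [16], each variable has a countable domain and a decision tree whose non-truncated paths carry its conditional distributions. Each edge is labeled with an event, and a tree may split on a variable only where the corresponding edge is active. A set of edges is *consistent* if some outcome makes all of them active. The CBN is *structurally well-defined* if it has

- (A1) no consistent cycle,
- (A2) no consistent infinite receding chain, and
- (A3) no infinite consistent set of edges into one variable.

Such a CBN defines a unique distribution, and each step of the likelihood weighting algorithm of [16] takes finite time on it [16, Thms. 2 and 4].

We call a CBN *stationary* if its variables are attached to the sites of $\mathbb Z^d$ and its structure and parameters are invariant under translations. It *generates* $\mu$ if designated variables $(X_v)_{v\in\mathbb Z^d}$ have joint distribution $\mu$.

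Let $A$ be a finite set. We write $|v|$ for the maximum norm and $B_n=\{v:|v|\le n\}$. For $x\in A^{\mathbb Z^d}$, let $(\tau_vx)_w=x_{v+w}$, and let $x^{v,a}$ be $x$ with its value at $v$ replaced by $a$.

**Definition 1.** *A translation-invariant distribution $\nu$ on $A^{\mathbb Z^d}$ is* regular *if*

$$\gamma^\nu(x)=\nu(X_0=x_0\mid X_v=x_v\text{ for all }v\neq0)$$

*has a continuous, strictly positive version. It is a* positive Markov random field *(MRF) of range $R$ if this version depends only on the sites in $B_R$.*

For a positive MRF $\mu$ and a finite set $\Lambda$, let $\mu_\Lambda^x$ be the conditional distribution given the values $x$ outside $\Lambda$.

**Definition 2.** *A positive MRF $\mu$ has* strong spatial mixing *with constant $\kappa\ge1$ if, for every $n\ge 0$, every finite $\Lambda\ni0$, and all $x,y$ that agree on $B_n\setminus\Lambda$, the distributions of $X_0$ under $\mu^x_\Lambda$ and $\mu^y_\Lambda$ are within total variation distance $\kappa e^{-n/\kappa}$.*

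**Theorem 1.** *Every positive MRF on $\mathbb Z^d$ with strong spatial mixing is generated by a structurally well-defined stationary CBN. The CBN has two variables per site: a parentless variable $U_v$ with a countable domain, and a variable $X_v$ that is a deterministic function of the $U$ variables. The expected number of active parents of $X_v$ is finite.*

We will build the network in pieces. A *local rule* is a finite set $W\subset\mathbb Z^d$ together with a function from $A^W$ to a finite output alphabet. For given alphabets there are countably many local rules.

**Definition 3.** *A* recipe *consists of i.i.d. countably valued variables $(U_v)$ and a decision tree over them, such that:*

- *the tree has no infinite path;*
- *each leaf is labeled with a local rule;*
- *the depth of the leaf reached, and the number of sites its rule reads, have finite expectations.*

*Given an input $X$ independent of $U$, the output at $v$ is obtained by applying to $\tau_vX$ the rule that the tree selects on $\tau_vU$. We write $\nu\leadsto\mu$ if some recipe turns input distribution $\nu$ into output distribution $\mu$.*

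**Lemma 1.** *The relation $\leadsto$ is transitive. If $\nu\leadsto\mu$ for an i.i.d. distribution $\nu$, then $\mu$ is generated by a CBN as in Thm. 1.*

*Proof.* To compose two recipes, pair their $U$ variables. Run the tree of the second recipe, and then run the translated tree of the first at each site that the selected rule reads. This always stops and yields a local rule. The expectations are finite because the two $U$ fields are independent.

If the input is i.i.d., include its value at $v$ in $U_v$. Then $X_v$ is computed by a decision tree over $U$ with no infinite path. Label the edge $U_w\to X_v$ with the event that this tree splits on $U_w$. All directed paths have length one, which gives (A1) and (A2). Each outcome follows a finite path in the tree, which gives (A3). ∎

## 3 Local odds

We compare distributions through their single-site conditional probabilities, keeping track of both the size and the range of the discrepancy. Throughout, $C$ denotes a constant that may change from line to line. It depends only on $d$, $|A|$, and the parameters indicated.

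Let $f$ be a continuous function on $A^{\mathbb Z^d}$. Let $\mathrm{osc}_w f$ be the largest change in $f$ caused by changing site $w$. Let $\mathrm{var}_nf$ be the largest change caused by changing any sites outside $B_n$. For $r\ge1$, define

$$\|f\|_r=\max\Big(\|f\|_\infty,\ \sup_{n\ge0}e^{n/r}\,\mathrm{var}_nf\Big).$$

If $f$ has an extra argument $a\in A$, all these quantities are maximized over it. The norm is nonincreasing in $r$, and $\|fg\|_r\le2\|f\|_r\|g\|_r$. We will use $\sum_we^{-|w|/r}\le Cr^d$ and the immediate bounds

$$\mathrm{osc}_wf\le3\|f\|_r\,e^{-|w|/r},\qquad \|f\|_{8r}\le2\|f\|_\infty^{7/8}\|f\|_r^{1/8}.\tag{1}$$

We also define

$$\partial f(x,a)=\sum_v\big[f(\tau_v(x^{0,a}))-f(\tau_vx)\big].$$

Term $v$ has size at most $3\|f\|_re^{-|v|/r}$. Its $\mathrm{var}_n$ is at most $C\|f\|_re^{-\max(|v|,\,n-|v|)/r}\le C\|f\|_re^{-|v|/2r}e^{-n/4r}$. Hence

$$\|\partial f\|_{4r}\le Cr^d\|f\|_r.\tag{2}$$

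A regular distribution $\nu$ has full support, so an almost sure identity between continuous functions holds everywhere. We define its *local log-odds*, and a distance, by

$$\ell^\nu(x,a)=\log\frac{\gamma^\nu(x^{0,a})}{\gamma^\nu(x)},\qquad D_r(\nu,\mu)=\|\ell^\nu-\ell^\mu\|_r.$$

If $x$ and $y$ differ on a finite set, we write $\nu(y)/\nu(x)$ for the ratio of their conditional probabilities given the other sites. It is the product of the single-site odds along any sequence of changes leading from $x$ to $y$.

Fix a reference symbol $o\in A$. Let $\pi x$ be $x$ with all sites lexicographically after $0$ set to $o$.

**Lemma 2.** *Let $\nu$ be regular with $\|\ell^\nu\|_r<\infty$, and put $\psi^\nu(x)=-\ell^\nu(\pi x,o)$. Then $\ell^\nu=\partial\psi^\nu$. For two such distributions, $\|\psi^\nu-\psi^\mu\|_r\le D_r(\nu,\mu)$.*

*Proof.* Suppose $x$ differs from the constant configuration $o$ at finitely many sites. Inserting its symbols in lexicographic order gives $\log(\nu(x)/\nu(o))=\sum_v\psi^\nu(\tau_vx)$. So $\ell^\nu=\partial\psi^\nu$ at such $x$. These configurations are dense, and both sides are continuous by (2). The inequality holds because $\pi$ preserves agreement on $B_n$. ∎

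The one outside tool in the proof of Thm. 1 is Dobrushin's comparison theorem ([8]; [9, Thm. 8.20]), in the following weighted form.

**Lemma 3 (Dobrushin).** *Let $Q,\tilde Q$ be distributions on $A^{\mathbb Z^d}$ with continuous single-site conditional distributions $\Gamma_u(\cdot|x)$ and $\tilde\Gamma_u(\cdot|x)$. Let $c_{uw}$ be the largest total variation change in $\Gamma_u$ caused by changing $x_w$. Let $\beta_u$ be the largest total variation distance between $\Gamma_u(\cdot|x)$ and $\tilde\Gamma_u(\cdot|x)$. If $\sum_wc_{uw}e^{|u-w|/\rho}\le1/2$ for all $u$, then for continuous $F$,*

$$|Q(F)-\tilde Q(F)|\le2\sum_u\mathrm{osc}_uF\cdot\sup_w\beta_we^{-|u-w|/\rho}.$$

The usual bound is $\sum_{u,w}\mathrm{osc}_uF\,(\sum_jc^j)_{uw}\,\beta_w$. It implies this one because the weighted row sums of $\sum_jc^j$ are at most 2.

## 4 Sparse resampling

Let $p(x,\cdot)$ be a distribution on $A$ that does not depend on $x_0$. To *resample $X$ at rate $\varepsilon$ with $p$*, we draw the variables $Y_v$ independently given $X$, from

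$$k_v(X,b)=(1-\varepsilon)\mathbf 1[b=X_v]+\varepsilon\,p(\tau_vX,b).$$

All sites act at once, even if they are neighbors. The next lemma shows that their interference has only a second-order effect on the local log-odds, uniformly over configurations.

**Lemma 4.** *Let $\nu$ be regular, and suppose that $\|\ell^\nu\|_r$, $\|\log p\|_r$ and $\sum_w\mathrm{osc}_w\log p$ are all at most $M$. Let $0<\varepsilon\le1/3$, and put*

$$\bar r=r\log(1/\varepsilon),\qquad g(x)=\varepsilon\Big(\frac{p(x,x_0)}{\gamma^\nu(x)}-1\Big).$$

*There is $C=C(M)$ such that if $C\varepsilon\bar r^{3d}\le1$, then the resampled distribution $\nu'$ is regular and*

$$\|\ell^{\nu'}\|_{8r}\le Cr^{3d},\qquad\|\ell^{\nu'}-\ell^\nu-\partial g\|_\infty\le C\varepsilon^2\bar r^{3d}.$$

*Proof.* We also consider resampling only the sites in a set $\Lambda\ni0$, with $Y_v=X_v$ elsewhere. We first show that distant parts of $Y$ and $\Lambda$ hardly matter, and then compute with a finite $\Lambda$.

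*The posterior.* For $u\in\Lambda$ and $c\in A$, put

$$H_u(x,y,c)=\log\gamma^\nu(\tau_u(x^{u,c}))+\sum_{v\in\Lambda\setminus\{u\}}\log\frac{k_v(x^{u,c},y_v)}{k_v(x^{u,o},y_v)}.$$

Changing $x$ away from $v$ changes $\log k_v(x,b)$ by no more than it changes $\log p(\tau_vx,b)$. So the sum converges uniformly, and we have three bounds:

- (i) $|H_u|\le C$.
- (ii) Changing $x_w$ changes $H_u$ by at most $Cr^de^{-|u-w|/4r}$.
- (iii) For $u\in B_n$, changing $y$ and $\Lambda$ outside $B_n$ changes $H_u$ by at most $Cr^de^{-(n-|u|)/2r}$.

Bound (i) uses the hypothesis on $\sum_w\mathrm{osc}_w\log p$. For (ii), term $v$ changes by at most $Ce^{-\max(|v-u|,|v-w|)/r}\le Ce^{-|v-u|/2r}e^{-|u-w|/4r}$. For (iii), only the terms $v\notin B_n$ change, and each has size at most $Ce^{-|v-u|/r}$.

Apply Bayes' rule with finitely many $Y_v$ observed, and then use martingale convergence. This shows that, given the values $x,y$ at all sites other than $u$, the probability of $X_u=c$ is proportional to $e^{H_u(x,y,c)}$. Hence, for almost every $y$, the posterior $Q^y_\Lambda$ of $X$ given $Y=y$ has single-site conditional distributions

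$$\Gamma_u(c|x)\propto e^{H_u(x,y,c)}\big((1-\varepsilon)\mathbf 1[c=y_u]+\varepsilon\,p(\tau_ux,y_u)\big)\qquad(u\in\Lambda).$$

For $u\notin\Lambda$, $\Gamma_u$ is the point mass at $y_u$.

By (i), the odds of any $c\ne y_u$ against $y_u$ are at most $C\varepsilon$. By (ii), it follows that $c_{uw}\le C\varepsilon r^de^{-|u-w|/4r}$. The row sums weighted with $\rho=8r$ are at most $C\varepsilon r^{2d}\le1/2$, so Lemma 3 applies.

*Locality.* Fix $a\in A$. Given $x,y$ at all sites other than $0$, the probability of $Y_0=b$ is

$$P_b=(1-\varepsilon)\frac{e^{H_0(x,y,b)}}{\sum_ce^{H_0(x,y,c)}}+\varepsilon\,p(x,b)\ \ge\ 1/C.$$

Put $F=P_a/P_{y_0}$. Let $O_\Lambda(y)$ be the odds of $Y_0=a$ against $Y_0=y_0$, given only $y$ at the other sites. By Bayes' rule, $O_\Lambda(y)=Q^y_\Lambda(F)$ almost surely. In particular, $O_\Lambda$ lies in $[1/C,C]$.

Now take two pairs $(\Lambda,y)$ and $(\Lambda',y')$, where both sets contain $B_n$ and $y=y'$ on $B_n$. By (iii), the two versions of $F$ differ by at most $Cr^de^{-n/2r}$. Also $\beta_w\le Cr^de^{-(n-|w|)/8r}$ for all $w$: this follows from (iii) inside $B_n$ and is trivial outside. By (ii), $\mathrm{osc}_uF\le Cr^de^{-|u|/4r}$. So Lemma 3 gives

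$$|O_\Lambda(y)-O_{\Lambda'}(y')|\le Cr^{3d}e^{-n/8r}.\tag{3}$$

This holds for $y$ and $y'$ in sets of full measure. Those sets are dense, because the resampled distributions have full support. So each $O_\Lambda$ extends continuously, and (3) holds everywhere. Taking $\Lambda=\Lambda'=\mathbb Z^d$ shows that $\nu'$ is regular and gives the first estimate.

*Expansion.* Take $\Lambda=B_n$ with $n=\lceil16\bar r\rceil$, so that $e^{-n/8r}\le\varepsilon^2$. Summing over the set $S$ of resampled sites, the density of $Y$ with respect to $\nu$ is

$$f(y)=\sum_{S\subseteq\Lambda}\varepsilon^{|S|}(1-\varepsilon)^{|\Lambda\setminus S|}f_S(y),\qquad f_S(y)=\sum_{x=y\text{ off }S}\frac{\nu(x)}{\nu(y)}\prod_{v\in S}p(\tau_vx,y_v).$$

Here $f_\varnothing=1$, $f_{\{v\}}(y)=p(\tau_vy,y_v)/\gamma^\nu(\tau_vy)$, and $0\le f_S\le C^{|S|}$. Since $\varepsilon|\Lambda|$ is small,

$$\log f(y)=\sum_{v\in\Lambda}g(\tau_vy)+O(\varepsilon^2|\Lambda|^2)$$

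uniformly in $y$. Moreover,

$$\log O_\Lambda(y)=\ell^\nu(y,a)+\log f(y^{0,a})-\log f(y).$$

Because $\|g\|_r\le C\varepsilon$, the terms of $\partial g$ with $v\notin\Lambda$ total at most $C\varepsilon r^de^{-n/2r}$. Combining these facts with (3) for $\Lambda'=\mathbb Z^d$ and $y'=y$ gives the second estimate. ∎

## 5 Exact correction

By Lemma 2, the error in the local log-odds has the form $\partial\psi$. By Lemma 4, resampling adds about $\partial g$, where $g$ has mean zero given all sites but the origin. To cancel the error, we must rewrite $\psi$ in terms of such functions. We write $E_w$ for conditional expectation under the target $\mu$ given all sites other than $w$.

**Definition 4.** *A regular distribution $\mu$ is* $K$-tame*, where $K\ge1$, if $\|\ell^\mu\|_K\le K$ and the following holds. For every $r\ge1$ and every $\psi$ with $\|\psi\|_r\le1$, there are functions $(h^w)_{w\in\mathbb Z^d}$ such that*

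$$\psi-\mu(\psi)=\sum_wh^w\circ\tau_w,\qquad E_0h^w=0,\qquad\sum_w\|h^w\|_{Kr}\le Kr^K.$$

**Theorem 2.** *For all $K,r_0\ge1$ there is $\eta_0>0$, depending also on $d$ and $|A|$, with the following property. If $\mu$ is $K$-tame, $\nu$ is regular, and $D_{r_0}(\nu,\mu)\le\eta_0$, then $\nu\leadsto\mu$.*

*Proof.* Constants in this proof may depend on $K$.

*One step.* Suppose $D_r(\nu,\mu)\le\eta\le1$, and put $s=Kr$. By Lemma 2, $\ell^\nu-\ell^\mu=\partial\psi$ with $\|\psi\|_r\le\eta$. Decompose $\psi$ as in Def. 4, and let $h=\sum_wh^w$. Then

$$E_0h=0,\qquad\|h\|_s\le Kr^K\eta,\qquad\partial h=\partial\psi.$$

The last identity holds because $\partial(h^w\circ\tau_w)=\partial h^w$, and the double sum over $v$ and $w$ converges absolutely by (1).

We resample with

$$\varepsilon=2s^dKr^K\eta,\qquad p(x,b)=\gamma^\mu(x^{0,b})\Big(1-\frac{h(x^{0,b})}{\varepsilon}\Big).$$

Since $E_0h=0$ and $\|h/\varepsilon\|_s\le s^{-d}/2$, this $p$ is a probability distribution, and $\|\log(1-h/\varepsilon)\|_s\le s^{-d}$. Also $\|\log\gamma^\mu\|_K\le C$. By (1), the three hypotheses of Lemma 4 on $\nu$ and $p$ hold at scale $s$, with $M$ independent of $r$ and $\eta$.

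The function $g$ of that lemma satisfies

$$g+h=\Big(\frac{\gamma^\mu}{\gamma^\nu}-1\Big)(\varepsilon-h),\qquad\text{where}\quad\frac{\gamma^\mu(x)}{\gamma^\nu(x)}=\sum_a\gamma^\mu(x^{0,a})\,e^{(\ell^\nu-\ell^\mu)(x,a)}.$$

So $\|g+h\|_s\le C\eta\varepsilon$, and (2) gives $\|\partial g+\partial\psi\|_\infty\le C\varepsilon^2$.

Put $\bar s=s\log(1/\varepsilon)$. If $\varepsilon\le 1/3$ and $C\varepsilon\bar s^{3d}\le1$, Lemma 4 now gives

$$\|\ell^{\nu'}-\ell^\mu\|_\infty\le C\varepsilon^2\bar s^{3d},\qquad\|\ell^{\nu'}-\ell^\mu\|_{8s}\le Cs^{3d}.$$

By the second inequality in (1),

$$D_{64Kr}(\nu',\mu)\le C\varepsilon^{7/4}\bar s^{3d}.\tag{4}$$

*Iteration.* Put $r_k=(64K)^kr_0$ and $\eta_k=\eta_0^{(3/2)^k}$. For any fixed $C$,

$$\sup_k\ \eta_k^{1/4}\big(r_k\log(1/\eta_k)\big)^C\to0\quad\text{as }\eta_0\to0.$$

So for small $\eta_0$, the smallness conditions hold at every step, and the right side of (4) at step $k$ is at most $\eta_{k+1}$. Starting from $\nu_0=\nu$, we obtain regular distributions $\nu_k$ with $D_{r_k}(\nu_k,\mu)\le\eta_k$. The rates $\varepsilon_k$ satisfy $\sum_k\varepsilon_kr_k^d<\infty$.

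*The limit.* Run all the steps with independent randomness. Almost surely each site is resampled finitely often, so the configurations converge. Let $\nu_\infty$ be the distribution of the limit. It is translation-invariant.

Since $\gamma^{\nu_k}\to\gamma^\mu$ uniformly, $\nu_\infty(E_0f)=\nu_\infty(f)$ for every continuous $f$. Integrating the identity in Def. 4 then gives $\nu_\infty(\psi)=\mu(\psi)$ for every $\psi$ that depends on finitely many sites. Thus $\nu_\infty=\mu$.

*Local rules.* Following Kalikow [12], we write each $p$ as a mixture of local rules. Let $p_n(x,b)$ be the infimum of $p(x',b)$ over all $x'$ that agree with $x$ on $B_n$, and let $p_{-1}=0$. Fill $[0,1)$ with consecutive intervals of lengths $p_n(x,b)-p_{n-1}(x,b)$, ordered by $n$ and then by $b$.

For a uniform $\zeta\in[0,1)$, let $\phi_\zeta(x)$ be the label $b$ of the interval containing $\zeta$. Then $\phi_\zeta(x)$ has distribution $p(x,\cdot)$. If $\zeta<1-|A|\,\mathrm{var}_np$, the function $\phi_\zeta$ depends only on $B_n$. So at step $k$, $\phi_\zeta$ is a random local rule that reads at most $Cr_k^d$ sites in expectation.

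*The recipe.* Let $U_v$ be the list of steps at which $v$ is resampled, each with its local rule. These variables are i.i.d. We take their domain to be the countable set of *finite* such lists, which carries all the probability.

To compute the value at $v$ before step $k\le\infty$, find the last entry of $U_v$ whose step number $j$ is less than $k$. If there is none, return the input at $v$. Otherwise, apply that entry's rule to the values before step $j$, computed recursively.

Each call makes finitely many further calls, and step numbers strictly decrease. So the recursion terminates for *every* value of $U$. It is guided by $U$ alone, and it yields a local rule for the input.

Finally, let $T_k\ge1$ be the expected number of calls needed for a value before step $k$. The steps are independent, so $T_0=1$ and

$$T_{k+1}\le(1-\varepsilon_k)T_k+\varepsilon_k(1+Cr_k^dT_k)\le(1+C\varepsilon_kr_k^d)\,T_k.$$

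Hence $\sup_kT_k<\infty$. By Fatou's lemma, the final value needs a finite expected number of calls. ∎

Subdividing an interval and using transitivity gives the following.

**Corollary 1.** *Suppose the distributions $\mu_t$, for $t\in[t_0,t_1]$, are all $K$-tame, and $D_r(\mu_t,\mu_{t'})\le C|t-t'|$ for some fixed $r$ and $C$. Then $\mu_{t_0}\leadsto\mu_{t_1}$.*

## 6 Markov random fields as CBNs

We first show that strong spatial mixing implies tameness. We then find a route from an i.i.d. field to the target.

**Lemma 5.** *Let $\mu$ be a positive MRF with strong spatial mixing. If $\|\psi\|_r\le1$, then*

$$\psi-\mu(\psi)=\sum_{m\ge0}\sum_{w\in B_m}g^{m,w},\qquad\|g^{m,w}\|_\infty\le C(m+1)^{d+1}e^{-m/Cr},\tag{5}$$

*where $g^{m,w}$ depends only on $B_m$ and $E_wg^{m,w}=0$. Moreover, $\mu$ is $K$-tame. Both $C$ and $K$ depend on $\mu$ only through $R$, $\kappa$, and a lower bound on $\gamma^\mu$.*

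*Proof.* For a box $B$, let $E_B$ be conditional expectation given the sites outside $B$. Consider a periodic array of boxes of side $L$, separated by corridors of width $R$. Let $P_z$ be the product of the commuting operators $E_B$ over the boxes of the array translated by $z$. Let $P$ be the average of $P_z$ over the $(L+R)^d$ translates. We apply these operators only to functions of finitely many sites.

*Contraction.* We claim that for large $L$,

$$\sum_w\mathrm{osc}_w(Pf)\le\frac12\sum_u\mathrm{osc}_uf.\tag{6}$$

If $w$ lies in a box, then $\mathrm{osc}_w(P_zf)=0$. The fraction of translates for which $w$ lies in a corridor is at most $dR/L$.

For such a translate, couple the updates of two configurations that differ only at $w$. Boxes at distance more than $R$ from $w$ can be updated identically. In each other box, first couple the sites at distance more than $j$ from $w$, one at a time. By Def. 2, they all agree except with probability at most $L^d\kappa e^{-j/\kappa}$. So (6) holds with the factor

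$$\frac{dR}{L}\Big((2j+1)^d+(2L+2R+1)^dL^d\kappa e^{-j/\kappa}\Big).$$

With $j=\lceil2d\kappa\log L\rceil$, this tends to zero as $L\to\infty$. Fix $L$ so that it is at most $1/2$.

*Decomposition.* Suppose $f$ depends on $B_n$ and $\|f\|_\infty\le1$. Put $f_t=P^tf-\mu(f)$. Then $f_t$ depends on $B_{n+t(L+R)}$. It has mean zero, so (6) gives $\|f_t\|_\infty\le2|B_n|2^{-t}$. Hence

$$f-\mu(f)=\sum_{t\ge0}(I-P)f_t.$$

By telescoping, $(I-P_z)f_t$ is a sum of terms $(I-E_B)g$, one for each box $B$ that meets $B_{n+t(L+R)}$, with $\|g\|_\infty\le\|f_t\|_\infty$. Writing $S=|B|^{-1}\sum_{w\in B}E_w$, we have

$$(I-E_B)g=\sum_{w\in B}(I-E_w)G,\qquad G=\frac1{|B|}\sum_{i\ge0}S^i(I-E_B)g.$$

The series converges, with $\|G\|_\infty\le C\|g\|_\infty$. This is because, for each fixed configuration outside $B$, the transition probabilities of $S^{|B|}$ are bounded below.

Averaging over $z$, we have written $(I-P)f_t$ as a sum over $w\in B_m$, where $m=n+(t+1)(L+R)$. Term $w$ depends only on $B_m$, is annihilated by $E_w$, and has size at most $C(n+1)^d2^{-t}$.

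A general $\psi$ is a sum of functions $\psi^n$, where $\psi^n$ depends on $B_n$ and $\|\psi^n\|_\infty\le3e^{-n/r}$. To obtain them, set the sites outside $B_n$ to $o$ and take successive differences. Decomposing each $\psi^n$ and collecting the terms with equal $m$ gives (5).

*Tameness.* Put $h^w=\sum_{m\ge|w|}g^{m,w}\circ\tau_{-w}$. Term $m$ depends only on $B_{2m}$, so its norm at scale $Kr$ is at most $2e^{2m/Kr}\|g^{m,w}\|_\infty$. For large $K$, the sum over $m$ and $w$ is at most $Kr^K$. Also $\|\ell^\mu\|_K\le K$ for large $K$. ∎

It is tempting to reach $\mu$ by gradually strengthening its interactions, but we do not know that the intermediate models mix. Instead we gradually reveal the sites. Let $X\sim\mu$, and let $(\theta_v)$ be independent Bernoulli($t$) variables, independent of $X$. Put $Z_v=X_v$ if $\theta_v=1$, and $Z_v=*$ otherwise. Let $\mu_t$ be the distribution of $Z$, on the alphabet $A\cup\{*\}$.

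**Lemma 6.** *Let $\mu$ be a positive MRF with strong spatial mixing, and let $0<\delta<1/2$. Then the distributions $\mu_t$, for $t\in[\delta,1-\delta]$, are $K$-tame with a common $K$, and $\mu_\delta\leadsto\mu_{1-\delta}$.*

*Proof.* Given $z$, let $\Lambda$ be the set of starred sites in $B_n$. Let $x$ range over configurations that agree with $z$ on $B_n\setminus\Lambda$. Suppose $f$ depends on $B_m$, with $m\le n$. Coupling the sites of $B_m\cap\Lambda$ one at a time shows that $\mu^x_\Lambda(f)$ varies with $x$ by at most

$$2\|f\|_\infty|B_m|\,\kappa e^{-(n-m)/\kappa}.\tag{7}$$

The corresponding distributions for larger $n$ are mixtures of these. So they converge to a limit $\mu^z$, and (7) bounds $\mathrm{var}_n$ of the function $z\mapsto\mu^z(f)$. Conditioning on $Z$ and on $X$ outside $B_n$, and letting $n\to\infty$, shows that $\mu^Z$ is the conditional distribution of $X$ given $Z$. Therefore

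$$\gamma^{\mu_t}(z)=\begin{cases}1-t&\text{if }z_0=*,\\ t\,\mu^{z^{0,*}}(X_0=z_0)&\text{otherwise.}\end{cases}\tag{8}$$

The probability $\mu^{z^{0,*}}(X_0=z_0)$ is at least $\min\gamma^\mu$. So $\mu_t$ is regular, and $\|\ell^{\mu_t}\|_\kappa$ is bounded for $t\in[\delta,1-\delta]$.

Now let $\psi$ be a function of $z$ with $\|\psi\|_r\le1$. The pair $(X,\theta)$ is a positive MRF with strong spatial mixing, with constants uniform in $t\in[\delta,1-\delta]$. Apply (5) to $\psi(Z)$ as a function of this pair, and take conditional expectations given $Z$. This gives

$$\psi-\mu_t(\psi)=\sum_{m}\sum_{w\in B_m}\bar g^{m,w}.$$

The values of $Z$ away from $w$ are determined by those of $(X,\theta)$ away from $w$. Hence $\bar g^{m,w}$ has mean zero given $Z$ away from $w$. By (7), for $K\ge\kappa$,

$$\|\bar g^{m,w}\circ\tau_{-w}\|_{Kr}\le C|B_m|\,e^{2m/Kr}\|g^{m,w}\|_\infty.$$

Summing as in Lemma 5 proves tameness.

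Finally, (8) shows that $\ell^{\mu_t}-\ell^{\mu_{t'}}$ depends only on $z_0$ and $a$, and has size at most $|\log\frac t{1-t}-\log\frac{t'}{1-t'}|$. So Cor. 1 applies. ∎

*Proof of Theorem 1.* By Lemmas 1 and 6, it suffices to show that for all small $\delta$ we can pass from an i.i.d. distribution to $\mu_\delta$, and from $\mu_{1-\delta}$ to $\mu$.

*From an i.i.d. distribution to $\mu_\delta$.* Use $*$ as the reference symbol. By Lemma 2, (7) and (8),

$$\ell^{\mu_\delta}=\partial(\alpha+\chi),\qquad\alpha(z)=\mathbf 1[z_0\ne*]\log\frac\delta{1-\delta},$$

where $\chi$ does not depend on $\delta$ and $\|\chi\|_\kappa<\infty$. Let $\chi^n$ be $\chi$ evaluated after starring all sites outside $B_n$. Then $\|\chi^n\|_\kappa\le\|\chi\|_\kappa$. By (2), $\|\partial\chi^n\|_{4\kappa}\le C$ uniformly in $n$.

For $s\in[0,1]$, consider the finite-range interaction whose local log-odds are $\partial(\alpha+s\chi^n)$. Under it, the odds of any symbol against $*$ are at most $C\delta$. Hence $c_{uw}\le C\delta e^{-|u-w|/4\kappa}$.

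For small $\delta$, Lemma 3 therefore applies with $\rho=8\kappa$, for all $s$ and $n$. It shows that the interaction has a unique Gibbs distribution $\xi_{s,n}$, which is thus a translation-invariant positive MRF. Applied to two conditional distributions, with the conditioned sites treated as point masses, it also gives strong spatial mixing with constant $8\kappa$.

Fix such a $\delta$. Since $\|\chi-\chi^n\|_\infty\to0$, (1) and (2) give $D_{32\kappa}(\xi_{1,n},\mu_\delta)\to0$. As $\mu_\delta$ is tame, Thm. 2 yields $\xi_{1,n}\leadsto\mu_\delta$ for some $n$.

For this $n$, Lemma 5 shows that the $\xi_{s,n}$ are tame with a common constant. Also $D_{4\kappa}(\xi_{s,n},\xi_{s',n})\le C|s-s'|$. So $\xi_{0,n}\leadsto\xi_{1,n}$ by Cor. 1, and $\xi_{0,n}$ is i.i.d.

*From $\mu_{1-\delta}$ to $\mu$.* Replace each star by an independent uniform symbol of $A$. This is a recipe. Its output distribution $\nu'$ is the result of resampling $\mu$ at rate $\delta$ with uniform $p$.

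By Lemma 5, $\mu$ is $K$-tame for some $K$. Lemma 4 with $r=K$ shows that, as $\delta\to0$, the norm $\|\ell^{\nu'}-\ell^\mu\|_\infty$ tends to zero while $\|\ell^{\nu'}-\ell^\mu\|_{8K}$ stays bounded. By (1), $D_{64K}(\nu',\mu)\to0$. So Thm. 2 gives $\nu'\leadsto\mu$ for small $\delta$. ∎

## 7 Consequences and limits

The likelihood weighting algorithm of [16] runs unchanged on the network of Thm. 1. Every sampling step terminates. The expected number of variables it instantiates is at most a constant times the number of query and evidence variables. As in [16], this treats the conditional distributions as black boxes; we do not bound the cost of computing them.

Three familiar classes of models satisfy the hypotheses of Thm. 1:

- **Stationary finite-state Markov chains with positive transition probabilities.** Strong spatial mixing follows from the usual Doeblin coupling. So all such receding chains can be eliminated, however strong the dependence between time steps.
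- **Positive MRFs that satisfy Dobrushin's condition $\sum_wc_{0w}<1$** [9, Ch. 8]. This is the condition behind the uniqueness theorem for infinite Markov logic networks in [20].
- **The ferromagnetic nearest-neighbor Ising model on $\mathbb Z^d$ at any inverse temperature $\beta<\beta_c$, with any constant field.** Strong spatial mixing in this whole range is due to Ding, Song and Sun [5].

For the limits of the result, recall that a *finitary factor* of an i.i.d. field is its image under a translation-equivariant map in which each output is almost surely determined by finitely many inputs.

**Theorem 3.** *Suppose a structurally well-defined stationary CBN generates $\mu$. Then $\mu$ is a finitary factor of an i.i.d. field. Furthermore, there is a symbol $a$ such that $\mu(X_v=a\text{ for all }v\in\Lambda)>0$ for every finite $\Lambda$.*

*Proof.* Give each variable an independent uniform number. Run the sampler of [16] with no evidence, drawing each variable by inverting its conditional distribution function at its own number. Every run terminates. By induction on the recursion, the value given to a variable does not depend on which query caused it to be sampled. This defines an equivariant finitary map with output distribution $\mu$.

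Now set all the numbers to $1/2$. By symmetry, every $X_v$ receives the same value $a$. The run for the query $(X_v)_{v\in\Lambda}$ makes finitely many choices, each of which has positive probability. ∎

So positivity cannot simply be omitted from Thm. 1. The three-state chain that always jumps uniformly to a different state mixes exponentially fast, but no structurally well-defined stationary CBN generates it.

Mixing cannot be omitted either. For $d\ge2$, zero field and $\beta>\beta_c$, the plus state of the Ising model is not a finitary factor of an i.i.d. field [2]. Thus for the zero-field plus state, we have determined at every temperature except the critical one whether such a CBN exists.

## 8 Related work

The closest results concern finitary codings. Van den Berg and Steif [2] and Häggström and Steif [10] obtained them from coupling from the past [19]. Spinka [21] proved that strong spatial mixing yields a finitary coding whose radius has exponential tails. Anand and Jerrum [1] gave a recursive perfect sampler under strong spatial mixing, and Chazottes, Gallo and Takahashi [3] relate the cost of a coding to concentration of measure.

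These results guarantee termination with probability one. Thm. 1 guarantees it for every input, so the coding map is continuous on the whole product space. We do not know of an earlier result of this kind, even for general positive Markov chains. On the other hand, [1] and [21] allow some hard constraints, and we prove a finite mean rather than exponential tails.

Our map cannot in general have a finite input alphabet. Compactness would then give it bounded range, making distant sites independent. The obstruction in the second part of Thm. 3 is a version of the known obstruction to bounded-range colorings; see [11].

Several of our ingredients are borrowed. Writing a continuous kernel as a mixture of local ones is due to Kalikow [12], and was applied to perfect simulation in [4]. The contraction (6) is a standard block coupling [6, 7]. Le Ny and Redig [15] showed that short stochastic evolutions preserve continuity of conditional probabilities. Külske and Opoku [14] studied such questions by applying Dobrushin's theorem to the posterior, as we do in Lemma 4. Using rapid convergence to absorb a loss of regularity at each step is the method of Kolmogorov, Nash and Moser; see [17]. For a single variable, the Bernoulli factory of Keane and O'Brien [13] is an earlier example of exact simulation in which the amount of work is drawn in advance.

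## 9 Conclusion

We have shown that every positive Markov random field on $\mathbb Z^d$ with strong spatial mixing is generated by a structurally well-defined stationary CBN with one hidden variable per site. For these models, the cycles and receding chains in the usual descriptions can be removed with no approximation and no loss of translation symmetry. The main step, Thm. 2, is more general: it turns any sufficiently accurate regular approximation of a tame distribution into an exact sample.

The construction is an existence proof, and we have made no attempt to obtain practical constants. It remains open whether the critical Ising model has such a representation, which hard constraints can be allowed, and what happens on relational structures with exponential growth.
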